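# On hypercube segmentation with many segments

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the hypercube segmentation problem one is given $m$ vectors in $\{0,1\}^d$ and an integer $k$. The task is to choose $k$ vectors in $\{0,1\}^d$, called policies, so as to maximize the total number of coordinates in which the input vectors agree with their nearest policies.

Alon and Sudakov gave an approximation scheme whose running time is linear in $md$ but exponential in $k$. For unrestricted $k$, the best ratio that we can derive in polynomial time from earlier work, including the recent optimal algorithm for metric $k$-median, is $1-\frac{2}{5e}-\epsilon = 0.8528\ldots-\epsilon$.

We give a randomized algorithm that, for every $k$, finds a solution of expected value at least $7/8$ of the optimum in time $O(kmd+k^{C}d)$, where $C$ is a (very large) absolute constant. The algorithm rounds a linear program by a random process in which overlapping segments deplete each other's budgets. The analysis combines a martingale argument with an eigenvalue bound for walks of length three.

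## 1 Introduction

Segmentation problems, introduced by Kleinberg, Papadimitriou and Raghavan [10], model a company that can offer $k$ policies to its customers, each of whom takes the policy that suits him best. We study the case in which customers and policies are binary vectors. For $P,c\in\{0,1\}^d$, let $P\odot c$ be the number of coordinates in which $P$ and $c$ agree.

THE HYPERCUBE SEGMENTATION PROBLEM: The input is a set $S\subset\{0,1\}^d$ of $m$ customers and an integer $k\le m$. Choose policies $P_1,\ldots,P_k\in\{0,1\}^d$ that maximize
$$\sum_{c\in S}\ \max_{1\le i\le k} P_i\odot c .$$

The problem is NP-hard already for $k=2$; see Feige [8]. For fixed $k$, the paper [10] obtains the ratio $2\sqrt2-2=0.828\ldots$ in polynomial time, and the ratio $0.7$ by a faster randomized algorithm. These algorithms pick their policies among the customers, and Seppänen [16] showed that no algorithm of this kind can exceed $5/6$.

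Alon and Sudakov [1] obtained the ratio $1-\epsilon$ in randomized time $e^{O(k\ln k/\epsilon^2)}md$, and derandomized their algorithm. Approximation schemes were later found for the harder objective of minimizing the number of disagreements [15], [9], [4]. All these schemes take time at least exponential in $k$. When $k$ is part of the input one does not expect an approximation scheme (the problem is described as MAXSNP-complete in [10]), and the question is which constant ratio can be achieved.

Known results give the following answer, up to arbitrarily small errors. By the sampling argument of [1], one may restrict the policies to a list of polynomial size. Suppose the optimum is $(1-r)md$.

- The greedy algorithm for submodular maximization [13], applied to the excess over $md/2$, achieves $\big(1-r-(\frac12-r)/e\big)md$. This gives the ratio $1-\frac1{2e}=0.816\ldots$.
- An $\alpha$-approximation for metric $k$-median achieves $(1-\alpha r)md$. A recent manuscript of OpenAI [14], building on [6], reaches $\alpha=1+2/e$, which is best possible unless P=NP.

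The better of the two bounds is weakest at $r=1/6$, where the ratio is $1-\frac2{5e}=0.8528\ldots$. We know of no better earlier guarantee for unrestricted $k$. We prove the following.

**Theorem 1.1** *There is an absolute constant $C$ and a randomized algorithm with the following property. For all $m,d$ and $k$, it runs in time $O(kmd+k^Cd)$ and outputs a solution of the hypercube segmentation problem whose expected value is at least $7/8$ of the optimum.*

Thus the linear dependence on $md$ in [1] is kept, and the exponential dependence on $k$ becomes polynomial, at the price of a fixed ratio. For bounded $k$ the scheme of [1] remains more accurate, and we use it in that range. The proof does not use any algorithm for $k$-median.

The idea is as follows. Rounding a fractional solution independently leaves a customer without any of his own policies with probability about $1/e$. Now walk from a customer to one of his fractional segments, then to a member of that segment, and then to one of that member's policies. An eigenvalue argument shows that, on average, the last policy is still well correlated with the first customer. If the walk ends outside the customer's own segments, it provides a substitute policy. If it returns to them, then these segments overlap, and a rounding in which overlapping segments repel each other misses the customer less often. We construct one rounding that gains from both outcomes at the same rate.

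Several ingredients have precedents. The list of majority vectors comes from [1]. Drawing policies repeatedly according to their fractional weights goes back to Kleinberg and Tardos [11]. The closest rounding is that of Byrka, Guo, Hu, Li, Wan and Wang [6], refined in [7] and [14]. There, opening a facility closes nearby ones while the expected number of facilities is preserved, and each client is tracked by a potential function. Our process uses overlaps of segments instead of distances, and it reduces budgets gradually. The three-step inequality is of the kind familiar from the Blakley–Roy inequality [5] and the Markov type of Hilbert space [3]. Spectral and positive semidefinite arguments are applied to Euclidean clustering in [2] and [7].

Section 2 describes the algorithm and reduces Theorem 1.1 to a statement about rounding. That statement is proved in Section 3. Section 4 contains some remarks and open problems.

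## 2 The algorithm

Replace the bits $0,1$ by $-1/\sqrt d,\ 1/\sqrt d$. Customers and policies become unit vectors, and the overlap of $x$ and $p$ is $\frac d2(1+\langle x,p\rangle)$. For a family $Q$ of policies and a list $X$ of customers, put
$$\mathrm{val}(Q,X)=\frac1{|X|}\sum_{x\in X}\max_{p\in Q}\,(1+\langle x,p\rangle).$$
Let $\mathrm{opt}(X)$ be the maximum of this quantity over $|Q|\le k$. The objective of the problem is $\frac{md}2\mathrm{val}(Q,S)$.

For $k$ below a large absolute constant $k_0$, the randomized algorithm of [1] with error parameter $1/8$ gives Theorem 1.1 in time $O(md)$. From now on $k\ge k_0$. We fix
$$\epsilon=5\cdot10^{-5},\qquad n=k^2,\qquad \delta=1/\lceil k^{1/7}\rceil,$$
and an odd constant $L\ge4/\epsilon^2$. All constants in the $O$-notation are absolute, and $t^+=\max(t,0)$.

### 2.1 Random sampling and fractional segmentations

Let $X=(x_1,\ldots,x_n)$ consist of $n$ independent, uniformly chosen members of $S$. Let $\mathcal P$ be the set of coordinatewise majority vectors of all $L$-tuples from $X$, with repetitions allowed.

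As in [1], restricting the policies to $\mathcal P$ decreases $\mathrm{opt}(X)$ by at most $\epsilon$. Indeed, take a segment of an optimal solution and a random $L$-tuple from it. In a fixed coordinate, let $u$ be the average sign in the segment and $\hat u$ the average sign in the tuple. Then $u\cdot\mathrm{sign}(\hat u)\ge|u|-2|\hat u-u|$ and $E|\hat u-u|\le1/\sqrt L\le\epsilon/2$. Averaging over the coordinates shows that some tuple loses at most $\epsilon$ per customer of the segment.

Consider the linear program
$$\text{maximize }\sum_{j=1}^n\sum_{p\in\mathcal P}\langle x_j,p\rangle^+\,u_{jp}\qquad\text{subject to}\quad \sum_p u_{jp}=1,\quad 0\le u_{jp}\le Y_p,\quad \sum_pY_p=k .$$
Its optimal value $R$ satisfies
$$1+R/n\ \ge\ \mathrm{opt}(X)-\epsilon. \tag{1}$$

We rewrite an optimal solution as a family $I$ of *offers*. An offer $i$ has a policy $p_i$, a weight $y_i>0$, and a possibly empty segment $C_i\subset\{1,\ldots,n\}$. For each $p$, cut the interval $(0,Y_p]$ at the points $u_{jp}$. A piece $(t,t']$ gives an offer with policy $p$, weight $t'-t$ and segment $\{j:u_{jp}\ge t'\}$.

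Next put $U=\lceil n/(\delta k)\rceil$. Replace every offer with $|C_i|>U$ by $\lceil|C_i|/U\rceil$ offers with the same policy and the same weight, whose segments partition $C_i$ into sets of size at most $U$. The total weight grows by at most $\sum_iy_i|C_i|/U=n/U\le\delta k$.

Write $y(A)=\sum_{i\in A}y_i$, $K=y(I)$ and $F_j=\{i:j\in C_i\}$. For every offer $i$ and every customer $j$, put $r_{ij}=\langle x_j,p_i\rangle^+$. We have obtained a *fractional segmentation* with
$$y(F_j)=1,\qquad k\le K\le(1+\delta)k,\qquad |C_i|\le\frac{2n}{\delta k},\qquad R=\sum_iy_i\sum_{j\in C_i}r_{ij}. \tag{2}$$
In particular, $\sum_iy_i|C_i|=n$.

### 2.2 Rounding via budgets

The *core* of an offer $i$ is $D_i=\{j\in C_i:r_{ij}\ge0.18\}$. For offers $i,l$ and a set $A\subset I$, define
$$w_i=|D_i|+\frac{\delta n}k,\qquad \kappa_{il}=\frac{|D_i\cap D_l|}{w_i},\qquad \kappa_i(A)=\sum_{l\in A}y_l\kappa_{il},\qquad q_i=\kappa_i(I).$$
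Then $0\le\kappa_{il}<1$. Since $y(F_j)=1$ for all $j$, we also have $q_i\le|D_i|/w_i<1$.

**Algorithm Segment(k)**

**Input:** A set $S$ of $m$ customers.

1. Draw the sample $X$ and compute the list $\mathcal P$.

2. Solve the linear program and form the fractional segmentation (2).

3. Give every offer $i$ the budget $B_i=1$. **For** $N=\lceil K/\delta\rceil$ rounds **do:**

   3.1. Draw an offer $l$ with probability $y_l/K$, independently of the past. If $B_l>0$, *accept* $l$.

   3.2. For every $i$ with $B_i>0$, replace $B_i$ by $(1-\kappa_{il})B_i-(1-q_iB_i)/K$.

4. Assign each sampled customer $j$ to an accepted offer $l$ with the largest $r_{lj}$, and credit that offer with $r_{lj}$. Keep the $k-2$ accepted offers with the largest total credit, or all of them if there are fewer. Let $Q$ consist of their policies together with two complementary vectors, the all-zero and the all-one vector of the original cube.

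**Output** $Q$, and the partition of $S$ in which every customer goes to a best policy of $Q$.

The list $\mathcal P$ has at most $k^{2L}$ members. The number of offers, the number of rounds and the bit lengths of all rational numbers involved are polynomial in $k$ and $\log d$. Hence steps 1–4 take time $k^{O(1)}d$. The final partition takes time $O(kmd)$.

The main work lies in the following statement.

**Proposition 2.1** *For every fractional segmentation satisfying (2), steps 3 and 4 produce a family $Q$ of at most $k$ policies with*
$$E\,\mathrm{val}(Q,X)\ \ge\ \frac78\Big(1+\frac Rn\Big)+4\epsilon-O(\delta).$$

**Proof of Theorem 1.1, assuming Proposition 2.1.** Evaluating an optimal solution for $S$ on the sample gives $E\,\mathrm{opt}(X)\ge\mathrm{opt}(S)$. By (1) and the proposition,
$$E\,\mathrm{val}(Q,X)\ge\tfrac78\mathrm{opt}(S)+3\epsilon-O(\delta).$$

We return from $X$ to $S$ by the sample compression argument of [12]. The family $Q$ is determined by $X$ and a list of at most $k$ tuples of $L$ positions in $X$. There are at most $(k+1)n^{kL}$ such lists. Fix one, and condition on the customers in its positions. The other customers, of whom there are at least $n-kL$, are independent and uniform. By Hoeffding's inequality, their average value exceeds the average over $S$ by more than $\epsilon$ with probability at most $e^{-\epsilon^2(n-kL)/2}$.

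Since $n=k^2$, a union bound shows that $\mathrm{val}(Q,S)\ge\mathrm{val}(Q,X)-\epsilon-o(1)$ with probability $1-o(1)$, as $k\to\infty$. All values lie in $[0,2]$, so $E\,\mathrm{val}(Q,S)\ge\frac78\mathrm{opt}(S)+2\epsilon-o(1)$. This proves the theorem if $k_0$ is large enough. □

## 3 The performance of the rounding

In this section we prove Proposition 2.1. Let $V=\sum_j\max_lr_{lj}$, where the maximum is over the accepted offers and is $0$ if there are none. We first show that step 4 loses little of $V$. We then bound $E(V)$ from below.

### 3.1 The number of accepted offers

**Lemma 3.1** $E\,\mathrm{val}(Q,X)\ge1+E(V)/n-O(\delta)$.

**Proof.** Let $Z_t$ be the number of acceptances in the first $t$ rounds, and let $B_i(t)$ be the budget of $i$ after these rounds. Budgets never increase, and they stay in $[-1/K,1]$. In one round, a positive budget decreases in expectation by
$$q_iB_i/K+(1-q_iB_i)/K=1/K,$$
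and its offer is accepted with probability $y_i/K$. Hence $M_t=Z_t+\sum_iy_iB_i(t)$ is a martingale, with $M_0=K$ and $Z_N\le M_N+1$.

By (2), for every $l$,
$$\sum_iy_i\kappa_{il}\le\frac k{\delta n}\sum_iy_i|D_i\cap D_l|\le\frac{k|D_l|}{\delta n}\le\frac2{\delta^2}.$$
The increments of $M_t$ are therefore at most $1+2/\delta^2$ in absolute value, and
$$E|M_N-K|\le\sqrt N\,(1+2/\delta^2)=O(\sqrt k\,\delta^{-5/2})=O(\delta k).$$
It follows that $E(Z_N-k+2)^+=O(\delta k)$.

The offers discarded in step 4 carry at most a fraction $(Z_N-k+2)^+/(k-2)$ of the total credit $V\le n$. Finally, every customer has a nonnegative inner product with one of the two complementary policies. So his best inner product with $Q$ is at least $0$, and at least $r_{lj}$ for every offer $l$ that is kept. □

### 3.2 The probability of hitting a set

Put $\gamma=0.23$ and
$$f(\mu)=\min\{\,0.501,\ \ 0.3785+0.028\mu,\ \ 0.308+0.155\mu\,\}.$$
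For $0\le z\le1$ and $0<\sigma\le1$, put
$$\phi(z,\sigma)=\begin{cases}\dfrac{z}{1+z+\sigma}&\text{if }z+\sigma\le1,\\[2ex] \dfrac{3z}{2(2+z+\sigma)}&\text{if }z+\sigma>1.\end{cases}$$
We begin with a numerical estimate.

**Lemma 3.2** *If $\mu\ge z^2/\sigma$, then $\phi(z,\sigma)+\gamma(1-z)\le f(\mu)$.*

**Proof.** In both cases $\phi\le z/(1+z)$, and
$$\frac z{1+z}+\gamma(1-z)\le1+2\gamma-2\sqrt\gamma<0.501 .$$

For the other two bounds, write $\phi=\lambda\psi/(1+\psi)$ with $\psi=z/(\alpha+\sigma)\in[0,1]$. Here $(\lambda,\alpha)=(1,1)$ in the first case and $(\lambda,\alpha)=(3/2,2)$ in the second. For $\nu>0$, the arithmetic-geometric mean inequality gives
$$\gamma z+\nu\mu\ \ge\ \gamma\psi(\alpha+\sigma)+\nu\psi^2\Big(\frac{\alpha^2}\sigma+2\alpha\Big)\ \ge\ \alpha\big(\gamma\psi+2\nu\psi^2+2\sqrt{\gamma\nu}\,\psi^{3/2}\big).$$
Hence, for $0\le c\le2\sqrt{\gamma\nu}$,
$$\phi-\gamma z-\nu\mu\ \le\ G(\psi):=\frac{\lambda\psi}{1+\psi}-\alpha\big(\gamma\psi+2\nu\psi^2+c\psi^{3/2}\big).$$
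On $(0,1]$ we have $G''\le-1/4$. Thus $G\le G(\psi_0)+2G'(\psi_0)^2$ on $[0,1]$, for any $\psi_0\in(0,1]$. Direct evaluation gives the following table, whose last three columns are upper bounds.

| $\nu$ | $c$ | $(\lambda,\alpha)$ | $\psi_0$ | $G(\psi_0)$ | $\lvert G'(\psi_0)\rvert$ | $\max G$ |
|---|---|---|---|---|---|---|
| 0.028 | 0.16 | $(1,1)$ | 0.49 | 0.14784 | 0.003 | 0.1485 |
| 0.028 | 0.16 | $(3/2,2)$ | 0.36 | 0.14783 | 0.018 | 0.1485 |
| 0.155 | 0.377 | $(1,1)$ | 0.25 | 0.076 | 0.028 | 0.078 |
| 0.155 | 0.377 | $(3/2,2)$ | 0.16 | 0.06917 | 0.004 | 0.078 |

Adding $\gamma+\nu\mu$ to the last column gives the two remaining bounds. □

For a customer $j$, define
$$h_j(l)=\sum_{i\in F_j}y_i\kappa_{il},\qquad h_j(A)=\sum_{l\in A}y_lh_j(l).$$
Note that $h_j(l)\le1$. The quantity $h_j(A)$ measures the walks of length three from $j$ that end in $A$. For $i\in F_j$, define also
$$\mu_{ij}=1-q_i+\sum_{l\notin F_j}y_l\frac{\kappa_{il}}{1-\kappa_{il}} .$$
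This number is large when a single offer that does not contain $j$ is likely to remove most of the budget of $i$.

**Lemma 3.3** *For every customer $j$ and every set $A\subset I$,*
$$Pr(\text{some offer of }A\text{ is accepted})\ \ge\ \sum_{i\in A\cap F_j}y_i\big(1-f(\mu_{ij})\big)+\gamma\,h_j(A)-O(\delta).$$

**Proof.** Write $F=F_j$, $h=h_j$, $A'=A\cap F$ and $A''=A\setminus F$. Put $a=y(A')$, $b=1-a$ and $\xi=y(A'')$.

*Step 1: parameters.* For $i\in A'$, put
$$z_i=\sum_{l\in A'}y_l(1-\kappa_{il})=a-\kappa_i(A'),\qquad \sigma_i=1-q_i+\sum_{l\notin A'}y_l\kappa_{il}(1-\kappa_{il}).$$
Then $0\le z_i\le1$ and $0<\sigma_i\le1$. Moreover,
$$z_i\le\sum_{l\in F}y_l(1-\kappa_{il})=1-q_i+\sum_{l\notin F}y_l\kappa_{il}.$$
The Cauchy–Schwarz inequality, applied to the right-hand side, gives
$$z_i^2\le\sigma_i\mu_{ij}. \tag{3}$$

*Step 2: a test function.* Fix $i\in A'$, and omit the subscript $i$ from $z_i,\sigma_i,q_i$. For a polynomial $v$, put
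$$\mathcal Lv(B)=-a\,v(B)-(1-qB)\,v'(B)+\sum_{l\notin A'}y_l\big(v((1-\kappa_{il})B)-v(B)\big).$$
Let $\theta=\kappa_i(A')$ and $s=\sum_{l\notin A'}y_l\kappa_{il}^2$. Then $a=z+\theta$ and $\theta+s=1-\sigma$. Expanding, and using $\kappa_{il}^3\le\kappa_{il}^2$ in the third line, we find for $B\in[0,1]$ that
$$\begin{aligned}
\mathcal L(B)&=-1-zB,\\
\mathcal L(B^2)&=-2B+(2\theta+s-a)B^2=-2B+(1-z-\sigma)B^2,\\
\mathcal L(B^3)&\ge-3B^2+(3\theta+2s-a)B^3=-3B^2+(2-z-2\sigma)B^3.
\end{aligned}$$

Let $v_i(B)=B-\beta B^2+gB^3$, where
$$(\beta,g)=\Big(\frac z{1+z+\sigma},\,0\Big)\ \text{ if }z+\sigma\le1,\qquad (\beta,g)=\Big(\frac z2,\ \frac{z(z+\sigma-1)}{2(2+z+\sigma)}\Big)\ \text{ otherwise.}$$
In both cases $v_i(1)=1-\phi(z,\sigma)$, $\ z/2\le\beta\le1/2$ and $0\le g\le z/8$. The three formulas above give
$$1+\mathcal Lv_i(B)\ \ge\ B\Big[2\beta-z+\beta(z+\sigma-1)B-gB\big(3-(2-z-2\sigma)B\big)\Big].$$
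In the first case the bracket is linear in $B$, nonnegative at $0$ and zero at $1$. In the second case it equals
$$gB\big[(2+z+\sigma)-3+(2-z-2\sigma)B\big],$$
and the linear factor takes the values $z+\sigma-1\ge0$ at $0$ and $1-\sigma\ge0$ at $1$. Thus
$$1+\mathcal Lv_i(B)\ge0\qquad(0\le B\le1). \tag{4}$$

On $[0,1]$ we also have $v_i(B)\le B-\frac38zB^2$. Since $\gamma\le1/4$,
$$1-v_i(B)-\gamma\big(2(1-B)+z\big)\ \ge\ \frac{1-B}2+z\Big(\frac{3B^2}8-\frac14\Big)\ \ge\ z\Big(\frac14-\frac B2+\frac{3B^2}8\Big)\ \ge\ 0 .$$
That is,
$$1-v_i(B)\ge\gamma\big(2(1-B)+z_i\big)\qquad(0\le B\le1). \tag{5}$$

*Step 3: the customer's own offers.* Define a process $W_t$ as follows. If no offer of $A'$ is drawn in the first $t$ rounds, let
$$W_t=\sum_{i\in A'}y_i\,v_i\big(B_i(t)^+\big).$$
Otherwise, let $W_t=1$ if the first draw from $A'$ was accepted, and $W_t=0$ if it was not.

Suppose that no offer of $A'$ has been drawn by time $t$. Since $v_i(B^+)\ge v_i(B)$, the conditional expectation of $W_{t+1}-W_t$ is at least
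$$\frac1K\sum_{i\in A':\,B_i>0}y_i\Big[1-a\,v_i(B_i)+\sum_{l\notin A'}y_l\Big(v_i\Big((1-\kappa_{il})B_i-\frac{1-q_iB_i}K\Big)-v_i(B_i)\Big)\Big].$$
The coefficients of $v_i$ are bounded, so Taylor's formula gives
$$v_i\Big((1-\kappa_{il})B_i-\frac{1-q_iB_i}K\Big)=v_i\big((1-\kappa_{il})B_i\big)-\frac{1-q_iB_i}K\,v_i'(B_i)+O\Big(\frac{\kappa_{il}}K+\frac1{K^2}\Big).$$
We have $\sum_{l\notin A'}y_l=K-a$ and $\sum_ly_l\kappa_{il}\le1$. Hence each square bracket equals $1+\mathcal Lv_i(B_i)+O(1/K)$.

By (4), the conditional expectation of $W_{t+1}-W_t$ is therefore always at least $-O(1/K^2)$. Since $N/K^2=O(\delta)$, every stopping time $T\le N$ satisfies
$$E(W_T)\ \ge\ \sum_{i\in A'}y_i\big(1-\phi(z_i,\sigma_i)\big)-O(\delta). \tag{6}$$

*Step 4: the other offers.* For $l\in A''$, let $\mathcal G_l$ be the event that some offer of $A$ is drawn, that the first such draw is $l$, and that it is accepted. Let $\mathcal G$ be the union of these disjoint events. On $\mathcal G$, let $T$ be the round of this draw. Outside $\mathcal G$, let $T=N$. Then $T$ is a stopping time.

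On $\mathcal G$, an offer of $A$ is accepted. Outside $\mathcal G$, if some offer of $A'$ is drawn, then $W_T\in\{0,1\}$, and $W_T=1$ implies an acceptance from $A$. If no offer of $A'$ is drawn, then $W_T\le a$, and this case contributes at most $ae^{-a/\delta}\le\delta$ to $E(W_T)$. Consequently,
$$Pr(\text{some offer of }A\text{ is accepted})\ \ge\ E(W_T)+E\big(\mathbf 1_{\mathcal G}(1-W_T)\big)-\delta. \tag{7}$$

We bound the second term. On $\mathcal G_l$, no offer of $A'$ is drawn up to round $T$, and $B_i(T)^+\le1-\kappa_{il}$ for all $i$. By (5),
$$1-W_T=b+\sum_{i\in A'}y_i\big(1-v_i(B_i(T)^+)\big)\ \ge\ b+\gamma\sum_{i\in A'}y_i(2\kappa_{il}+z_i).$$
For $i\in A'$ we have $\kappa_i(A'')\le1-\kappa_i(A')=z_i+b$. The remaining offers of $F$ have total weight $b$. Hence
$$h(A'')=\sum_{i\in F}y_i\kappa_i(A'')\le\sum_{i\in A'}y_iz_i+2b,\qquad h(l)\le\sum_{i\in A'}y_i\kappa_{il}+b .$$
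Since $4\gamma\le1$, it follows that
$$1-W_T\ \ge\ \gamma\big(2h(l)+h(A'')\big)\qquad\text{on }\mathcal G_l. \tag{8}$$

To estimate $Pr(\mathcal G_l)$, let $J_t=B_l(t)^+$ if no offer of $A$ is drawn in the first $t$ rounds, and $J_t=0$ otherwise. Then
$$Pr(\mathcal G_l)=\frac{y_l}K\sum_{t<N}Pr(J_t>0).$$
If $J_t=B>0$, the conditional expectation of $J_{t+1}$ is at least
$$B\Big(1-\frac{y(A)}K\Big)-\frac{q_lB}K-\frac{1-q_lB}K\ \ge\ B-\frac{2+\xi}K .$$
Also $J_0=1$ and $E(J_N)\le e^{-\xi/\delta}$. Summing over $t$, we obtain
$$Pr(\mathcal G_l)\ \ge\ \frac{y_l\,(1-e^{-\xi/\delta})}{2+\xi}.$$
Combine this with (8), and note that $\sum_{l\in A''}y_l\big(2h(l)+h(A'')\big)=(2+\xi)\,h(A'')$. As $h(A'')\le\xi$, we get
$$E\big(\mathbf 1_{\mathcal G}(1-W_T)\big)\ \ge\ \gamma\,h(A'')\,(1-e^{-\xi/\delta})\ \ge\ \gamma\,h(A'')-\delta. \tag{9}$$

*Step 5: conclusion.* For $i\in F\setminus A'$ we have $\kappa_i(A')\le a$. Therefore
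$$h(A')\ \le\ \sum_{i\in A'}y_i(a-z_i)+ab\ =\ \sum_{i\in A'}y_i(1-z_i).$$
Together with (6), (7) and (9), this shows that the probability in the lemma is at least
$$\sum_{i\in A'}y_i\big(1-\phi(z_i,\sigma_i)-\gamma(1-z_i)\big)+\gamma\,h(A)-O(\delta).$$
Now apply (3) and Lemma 3.2. □

Apply Lemma 3.3 to the sets $A=\{l:r_{lj}>t\}$, integrate over $t\in[0,1]$, and sum over $j$. This gives
$$E(V)\ \ge\ \sum_iy_i\sum_{j\in C_i}r_{ij}\big(1-f(\mu_{ij})\big)+\gamma H-O(\delta n),\qquad\text{where }H=\sum_j\sum_ly_lh_j(l)\,r_{lj}. \tag{10}$$

An individual $\mu_{ij}$ can be large, but its average over a core is at most one.

**Lemma 3.4** *For every offer $i$, $\ \sum_{j\in D_i}\mu_{ij}\le|D_i|$.*

**Proof.** For fixed $l$, the number of $j\in D_i$ with $l\notin F_j$ is at most $|D_i|-|D_i\cap D_l|\le|D_i|(1-\kappa_{il})$. Hence the sum is at most $|D_i|(1-q_i)+|D_i|\sum_ly_l\kappa_{il}=|D_i|$. □

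### 3.3 Walks of length three

We now bound $H$ from below, using the fact that customers and policies are unit vectors.

**Lemma 3.5** *For every $\tau\in[1/2,1]$,*
$$H\ \ge\ \sum_iy_i\Big(\sum_{j\in D_i}\big(3\tau^2r_{ij}-2\tau^3\big)-\tau^3|C_i\setminus D_i|\Big)-O(\delta n).$$

**Proof.** Since $r_{lj}\ge0$ and $r_{lj}\ge\langle x_j,p_l\rangle$, we have
$$H\ \ge\ H':=\sum_i\sum_{j\in D_i}\sum_ly_iy_l\kappa_{il}\langle x_j,p_l\rangle .$$

Let $M$ be the symmetric matrix indexed by the customers and the offers, with $M_{ij}=M_{ji}=\sqrt{y_i/w_i}$ when $j\in D_i$, and with all other entries zero. For every real vector $u$,
$$|u^{\top}Mu|\ \le\ \sum_i\sum_{j\in D_i}\Big(y_iu_j^2+\frac{u_i^2}{w_i}\Big)\ \le\ \|u\|^2 .$$
So the eigenvalues of $M$ lie in $[-1,1]$. On this interval
$$t^3-3\tau^2t+2\tau^3=(t-\tau)^2(t+2\tau)\ge0 .$$
Hence $M^3-3\tau^2M+2\tau^3\,\mathrm{Id}$ is positive semidefinite.

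Apply this, coordinate by coordinate, to the vector-valued function $u$ given by $u_j=x_j$ on the customers and $u_i=\sqrt{y_iw_i}\,p_i$ on the offers. For $j\in D_i$ we have $\langle x_j,p_i\rangle=r_{ij}$. Therefore
$$\langle u,M^3u\rangle=2H',\qquad \langle u,Mu\rangle=2\sum_iy_i\sum_{j\in D_i}r_{ij},$$
$$\langle u,u\rangle=n+\sum_iy_iw_i=\sum_iy_i\big(|C_i|+|D_i|\big)+O(\delta n).$$
The lemma follows from $\langle u,M^3u\rangle\ge3\tau^2\langle u,Mu\rangle-2\tau^3\langle u,u\rangle$. □

**Proof of Proposition 2.1.** Take $\tau=5/8$, so that
$$3\gamma\tau^2>0.26953,\qquad \gamma\tau^3<0.05616 .$$
Combine (10) with Lemma 3.5, and add the quantity $0.028\sum_iy_i\sum_{j\in D_i}(1-\mu_{ij})$, which is nonnegative by Lemma 3.4. We obtain
$$R-E(V)\ \le\ \sum_iy_i\sum_{j\in C_i}\ell_{ij}+O(\delta n),$$
where
$$\ell_{ij}=\begin{cases}r_{ij}f(\mu_{ij})+0.05616&\text{if }j\in C_i\setminus D_i,\\[1ex] r_{ij}\big(f(\mu_{ij})-0.26953\big)+0.14032-0.028\mu_{ij}&\text{if }j\in D_i.\end{cases}$$
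We claim that
$$\ell_{ij}\ \le\ \frac{1+r_{ij}}8-0.0002. \tag{11}$$
In each of the two cases, both sides are affine in $r=r_{ij}$ when $\mu=\mu_{ij}\ge0$ is held fixed. So it suffices to check the endpoints of the range of $r$.

- Outside the core, $0\le r\le0.18$, and we use $f\le0.501$. At $r=0$ we get $0.05616$, against $(1+r)/8=0.125$. At $r=0.18$ we get at most $0.14634$, against $0.1475$.
- In the core at $r=0.18$, we use $f\le0.308+0.155\mu$ and $0.18\cdot0.155<0.028$. We get at most $0.14725$, against $0.1475$.
- In the core at $r=1$, we use $f\le0.3785+0.028\mu$. We get at most $0.24929$, against $0.25$.

This proves (11). Since $\sum_iy_i|C_i|=n$ and $0.0002=4\epsilon$, we conclude that
$$n+E(V)\ \ge\ \frac78(n+R)+4\epsilon n-O(\delta n).$$
Lemma 3.1 now completes the proof of the proposition, and with it the proof of Theorem 1.1. □

## 4 Concluding remarks

The proof of Proposition 2.1 uses only that $n\ge k$, that customers and policies are unit vectors, and that two opposite policies are available. So the ratio $7/8$ is also achieved, in expectation and in polynomial time, when the policies must be taken from a given list that contains a complementary pair. One solves the linear program over this list and all the customers, and handles bounded $k$ by exhaustive search.

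The exponent $C$ in Theorem 1.1 comes from enumerating the majority vectors. Both $C$ and $k_0$ are enormous, because the slack in (11) is small. It would be useful to find a practical algorithm with a comparable guarantee. Unlike the algorithm of [1], ours has not been derandomized.

We do not claim that $7/8$ is best possible, even for this linear program. The budget rule in step 3.2 was chosen because it acts simply on polynomials, and the rounding never creates new policies from the customers it leaves badly served. Determining the best ratio achievable in polynomial time for unrestricted $k$ remains open.
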